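# A Short Proof of Fast Rates for Bandit PAC Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit agnostic PAC learning over $K$ labels when the learner is told only whether each prediction was right. Erez, Cohen, Koren, Mansour and Moran (2024) proved that a finite class $\mathcal H$ can be learned properly from $O((K^9+1/\varepsilon^2)\log(|\mathcal H|/\delta))$ samples, in polynomial time given an ERM oracle. We give an elementary proof of this result, which also lowers $K^9$ to $K^5$ and needs at most $K^2$ oracle calls. Our learner explores by following a random entry of a list of classifiers. The list starts with the $K$ constant classifiers, and any hypothesis whose importance-weighted estimate has a large second moment is appended to it. A telescoping sum shows that the list stays shorter than $K^2$. The only outside results used are the inequalities of Chernoff and Bernstein.

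## 1 Introduction

In *bandit multiclass classification* (Kakade et al., 2008), a learner assigns one of $K$ labels to each input and receives one bit in return, indicating whether the label was right. A system that routes support requests, for instance, may learn that a department rejected a request without learning where the request belonged.

The PAC version of the problem asks how many i.i.d. rounds are needed to find an $\varepsilon$-optimal member of a class of $N$ hypotheses, with confidence $1-\delta$. With full information, $O(\varepsilon^{-2}\log(N/\delta))$ samples suffice, while uniform guessing under bandit feedback pays a further factor of $K$. Erez et al. (2024a) showed that this factor can be removed from the leading term. Their learner is proper, uses $O((K^9+\varepsilon^{-2})\log(N/\delta))$ samples, and runs in polynomial time with $O(K^4\sqrt{\log(N/\delta)})$ calls to an empirical risk minimization (ERM) oracle.

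The difficulty is to find one exploration rule under which the accuracy of every hypothesis can be estimated with constant variance. Three works have addressed it.

- Erez et al. (2024a) minimize a log-barrier objective. They bound its gradient at the optimum, extend the bound to near-optima by self-concordance, and analyze a variance-reduced stochastic Frank–Wolfe method in the $L_1$ norm.
- Erez and Koren (2025) obtain $K^7$ by running ordinary Frank–Wolfe on an empirical objective. They keep the passage from near-optimality to small gradients, and add a uniform convergence argument based on vector contraction for Rademacher complexity.
- Erez et al. (2026) reach the nearly optimal rate $\widetilde O((K/\varepsilon+\varepsilon^{-2})\log(N/\delta))$. The more explicit of their two proofs combines a regret bound for Hedge, a harmonic sum and martingale concentration. Their dependence on $K$ is better than ours. However, their stated bound has additional logarithmic factors, and their implementation takes time linear in $N$.

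This leaves a natural question:

> *Can the full-information leading term be attained, with oracle efficiency, by a direct argument that needs no convergence or regret analysis?*

We show that it can.

### 1.1 Summary of contributions

**(i)** We give a short, self-contained proof of every guarantee in the main theorem of Erez et al. (2024a); see Theorem 1 in Section 3. That theorem is worded for a particular Frank–Wolfe subroutine, which we replace by a greedy loop. The resulting learner is proper, runs in polynomial time, uses $O((K^5+\varepsilon^{-2})\log(N/\delta))$ samples, and makes at most $K^2$ oracle calls.

**(ii)** Adding a deletion step to the loop lowers $K^5$ to $K^3$ and the number of calls to $O(K\log K)$; see Theorem 2 in Section 4. The proof of Theorem 1 does not use this refinement.

The simplification has two sources. First, the loop stops exactly when the desired variance bound holds on the sample, so the bound never has to be deduced from near-optimality. Second, the exploration rule is a short unweighted list, so a plain union bound carries the guarantee from the sample to the population.

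### 1.2 Additional related work

**Bandit multiclass classification.** The PAC problem goes back to Daniely et al. (2011). See Hanneke et al. (2026) for the realizable case and Erez et al. (2024b) for regret minimization. Our two-phase design, logarithmic potential and final Bernstein step come from Erez et al. (2024a). The closest argument to ours is the Hedge analysis of Erez et al. (2026), which builds on Cohen et al. (2025). It also explores with a uniform mixture over a sequence of hypotheses, and its harmonic sum leaves a logarithm in the variance. Our observation is that this logarithm cancels when the list may stop at any length between $K$ and $K^2$.

**Contextual bandits.** Dudík et al. (2011) and Agarwal et al. (2014) construct exploration distributions with variance $O(K)$, and control empirical variances through sparse mixtures of policies. Adding weight to a policy that violates a variance constraint, and counting such steps with a logarithmic potential, is an idea of Agarwal et al. (2014).

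**Experimental design and committee selection.** Repeatedly appending a point of largest variance is Wynn's (1970) method for optimal design. It can be read as Frank–Wolfe with step size $1/(t+1)$; Zhao and Freund (2020) analyze Frank–Wolfe for logarithmic barriers without smoothness. The exchange argument of Section 4 adapts local search for proportional approval voting (Aziz et al., 2018; Halpern et al., 2023).

## 2 Problem Setup

**Bandit multiclass classification.** Let $\mathcal Y=\{1,\dots,K\}$, let $\mathcal H$ be a class of $N$ functions from $\mathcal X$ to $\mathcal Y$, and let $\mathcal D$ be an unknown distribution on $\mathcal X\times\mathcal Y$. We assume $K,N\ge2$, since otherwise there is nothing to learn. In round $i$, a fresh pair $(x_i,y_i)\sim\mathcal D$ is drawn. The learner sees $x_i$, predicts $\hat y_i$, and observes only $\mathbf 1\{\hat y_i=y_i\}$.

**Agnostic PAC model.** Write $L_{\mathcal D}(h)=\Pr[h(x)\ne y]$, and let $h^\star$ minimize $L_{\mathcal D}$ over $\mathcal H$. Given $\varepsilon,\delta\in(0,1)$, a proper learner must return $\hat h\in\mathcal H$ such that $L_{\mathcal D}(\hat h)-L_{\mathcal D}(h^\star)\le\varepsilon$ with probability at least $1-\delta$. Its sample complexity is the number of rounds it uses.

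**Weighted ERM oracle.** Given triples $(x_s,y_s,\alpha_s)$, the oracle $\mathcal O_{\mathcal H}$ returns an $h\in\mathcal H$ minimizing $\sum_s\alpha_s\mathbf 1\{h(x_s)\ne y_s\}$. Equivalently, it maximizes $\sum_s\alpha_s\mathbf 1\{h(x_s)=y_s\}$. Oracle calls and hypothesis evaluations each take unit time.

**Additional notation.** Logarithms are natural. Put $\lambda=\log(4N/\delta)$ and $r_{x,y}(h)=\mathbf 1\{h(x)=y\}$.

A *list* is a sequence $F=(f_1,\dots,f_t)$ with $t\ge K$, whose first $K$ entries are the constant classifiers $f_j\equiv j$ and whose other entries belong to $\mathcal H$. Repetitions are allowed, and the constants need not belong to $\mathcal H$. A uniformly random entry of $F$ labels $x$ by $y$ with probability

$$
W_{x,y}(F)=\frac1t\sum_{j=1}^t r_{x,y}(f_j)\in\Big[\frac1t,\,1\Big]. \tag{1}
$$

The lower bound is supplied by the constant classifier $f_y$. Writing $\mathbb E_S$ for the average over a nonempty multiset $S$ of labeled examples, define

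$$
V_F(h)=\mathbb E_{(x,y)\sim\mathcal D}\left[\frac{r_{x,y}(h)}{W_{x,y}(F)}\right],
\qquad
\widehat V_F(h)=\mathbb E_S\left[\frac{r_{x,y}(h)}{W_{x,y}(F)}\right].
$$

**Concentration inequalities.** We use two textbook bounds (see, e.g., Boucheron et al., 2013).

- *Chernoff.* If $Z$ is a sum of independent $[0,1]$-valued variables, then $\Pr[Z\le\mathbb E Z/2]\le e^{-\mathbb E Z/8}$.
- *Bernstein.* If $\bar X$ is the average of $n$ i.i.d. $[0,B]$-valued variables of variance at most $v$, then for every $a>0$,
$$\Pr\big[|\bar X-\mathbb E\bar X|\ge a\big]\le2\exp\Big(-\frac{na^2}{2v+2Ba/3}\Big).$$

## 3 Algorithm and Analysis

The learner is given in Algorithm 1, and its guarantee is as follows. The parameter $T$ serves as an upper bound on the length of the list.

**Theorem 1.** *Let $T=K^2$, and set*

$$
M_1=2K\lceil T^2\lambda\rceil,\qquad M_2=\Big\lceil\Big(\frac{64}{\varepsilon^2}+\frac{2T}{\varepsilon}\Big)\lambda\Big\rceil. \tag{2}
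$$

*Then Algorithm 1 returns $\hat h\in\mathcal H$ satisfying $L_{\mathcal D}(\hat h)-L_{\mathcal D}(h^\star)\le\varepsilon$ with probability at least $1-\delta$. Its sample complexity is*

$$
O\Big(\Big(K^5+\frac1{\varepsilon^2}\Big)\log\frac N\delta\Big).
$$

*It calls $\mathcal O_{\mathcal H}$ at most $K^2$ times, and its running time is polynomial in $K$, $1/\varepsilon$ and $\log(N/\delta)$.*

> **Algorithm 1: Bandit PAC learning with an exploration list**
>
> *Phase 1.*
> 1. Predict uniformly random labels for $M_1$ rounds. Let $S$ be the multiset of pairs $(x,y)$ whose label was guessed correctly.
> 2. Compute a list $F$ from $S$ by Algorithm 2. If $S$ is empty, let $F$ consist of the constants alone.
>
> *Phase 2.*
>
> 3. For $i=1,\dots,M_2$: receive $x_i$, draw a uniformly random entry $f$ of $F$, predict $\hat y_i=f(x_i)$, and set $\alpha_i=\mathbf 1\{\hat y_i=y_i\}/W_{x_i,\hat y_i}(F)$.
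> 4. Return $\hat h=\mathcal O_{\mathcal H}\big(\{(x_i,\hat y_i,\alpha_i)\}_{i=1}^{M_2}\big)$.

### 3.1 Overview of algorithmic ideas

**Exploring with a list.** Phase 2 estimates the accuracy of each $h$ by importance weighting, and $V_F(h)$ is the second moment of the one-round estimate. We therefore want $V_F(h)=O(1)$ for all $h$. A large value means that $h$ is often correct where few entries of $F$ are. The remedy is to append $h$ to $F$.

**Why the list stays short.** The empirical log-loss of the list starts at $\log K$ and is never negative. Appending a hypothesis with $\widehat V_F(h)>4$ to a list of length $t$ lowers this loss by more than $1/t$. These decrements would exceed $\log K$ by the time the length reached $K^2$.

**From the sample to the population.** There are at most $N^{K^2}$ pairs of a short list and a hypothesis. Hence $\operatorname{poly}(K)\log(N/\delta)$ labeled examples suffice to test all of them at once.

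### 3.2 Greedy construction of the list

> **Algorithm 2: Greedy list construction**
>
> *Input:* a nonempty multiset $S$ of labeled examples.
> 1. Let $F$ consist of the $K$ constant classifiers.
> 2. Find $h\in\mathcal H$ maximizing $\widehat V_F(h)$.
> 3. If $\widehat V_F(h)\le4$, return $F$. Otherwise append $h$ to $F$ and go to step 2.

Step 2 is a single call to $\mathcal O_{\mathcal H}$, in which each $(x,y)\in S$ has weight $1/W_{x,y}(F)$.

### 3.3 Proof of Theorem 1

Phase 1 is covered by two lemmas, both proved in Appendix A. The first is deterministic.

**Lemma 1.** *For every nonempty $S$, Algorithm 2 halts with a list of length less than $K^2$.*

The second says that the stopping test can be trusted.

**Lemma 2.** *Let $T\ge K$ be an integer and let $M_1$ be as in (2). With probability at least $1-\delta/2$, the multiset $S$ is nonempty, and for every list $F$ of length at most $T$ and every $h\in\mathcal H$,*

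$$
\widehat V_F(h)\le4\quad\Longrightarrow\quad V_F(h)\le8 .
$$

**Proof of Theorem 1.** Fix an outcome of Phase 1 for which the conclusion of Lemma 2 holds. By Lemma 1 and the stopping test, the list $F$ has length at most $T$ and satisfies $V_F(h)\le8$ for all $h\in\mathcal H$.

For each $h$, consider the i.i.d. variables

$$
X_i(h)=\alpha_i\mathbf 1\{h(x_i)=\hat y_i\}=\mathbf 1\{\hat y_i=y_i\}\,\frac{r_{x_i,y_i}(h)}{W_{x_i,y_i}(F)},\qquad i=1,\dots,M_2.
$$

They lie in $[0,T]$ by (1). Given $(x_i,y_i)$, the prediction is correct with probability $W_{x_i,y_i}(F)$, so

$$
\mathbb E[X_i(h)]=1-L_{\mathcal D}(h),\qquad \mathbb E[X_i(h)^2]=V_F(h)\le8 .
$$

By Bernstein's inequality and (2), their average $\bar X(h)$ satisfies

$$
\Pr\Big[\big|\bar X(h)-(1-L_{\mathcal D}(h))\big|\ge\frac\varepsilon2\Big]
\le2\exp\Big(-\frac{M_2\varepsilon^2}{64+4T\varepsilon/3}\Big)\le2e^{-\lambda}=\frac\delta{2N}.
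$$

Thus all $N$ estimates are accurate to within $\varepsilon/2$, except with probability $\delta/2$. The oracle returns a maximizer $\hat h$ of $\bar X$, so on this event

$$
L_{\mathcal D}(\hat h)\le1-\bar X(\hat h)+\frac\varepsilon2\le1-\bar X(h^\star)+\frac\varepsilon2\le L_{\mathcal D}(h^\star)+\varepsilon .
$$

The two phases together fail with probability at most $\delta$.

Since $2T/\varepsilon\le T^2+1/\varepsilon^2$, the number of rounds is

$$
M_1+M_2=O\Big(\Big(KT^2+\frac1{\varepsilon^2}\Big)\log\frac N\delta\Big), \tag{3}
$$

and here $KT^2=K^5$. By Lemma 1, Phase 1 makes at most $K^2-K$ oracle calls, and Phase 2 makes one. Each call needs at most $M_1+M_2$ weights, and each weight needs at most $T$ hypothesis evaluations. The running time is therefore polynomial. ∎

## 4 Extension to Lists of Linear Length

By (3), shorter lists give a smaller sample complexity. We can keep the length at $3K$ by making two changes to Algorithm 2.

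- Start with the $K$ constants followed by $2K$ copies of an arbitrary hypothesis, obtained from one oracle call.
- Whenever appending a hypothesis produces a list $F'$, delete one of its last $2K+1$ entries, choosing an entry $f$ with the smallest $\widehat V_{F'}(f)$.

**Theorem 2.** *With these changes, and with $T=3K$ in (2), Algorithm 1 is a proper, polynomial-time $(\varepsilon,\delta)$-PAC learner. It uses $O((K^3+1/\varepsilon^2)\log(N/\delta))$ samples and $O(K\log K)$ oracle calls.*

All that is needed is a replacement for Lemma 1, proved in Appendix B.

**Proposition 1.** *For every nonempty $S$, the modified procedure halts after at most $6K\log(3K)$ exchanges.*

**Proof of Theorem 2.** The returned list has length $3K$ and passes the stopping test. Lemma 2 and the analysis of Phase 2 therefore apply with $T=3K$, and (3) gives the sample complexity. Deletions take polynomial time and no oracle calls, so Proposition 1 gives the computational claims. ∎

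## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
- H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández and P. Skowron. On the complexity of extended and proportional justified representation. *AAAI*, 2018.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran and Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.
- A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *COLT*, 2011.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.
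- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran. Fast rates for bandit PAC multiclass classification. *NeurIPS*, 2024a. arXiv:2406.12406.
- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran. The real price of bandit information in multiclass classification. *COLT*, 2024b.
- L. Erez and T. Koren. From contextual combinatorial semi-bandits to bandit list classification: Improved sample complexity with sparse rewards. arXiv:2502.09257, 2025.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran and A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- D. Halpern, G. Kehne, A. Procaccia, J. Tucker-Foltz and M. Wüthrich. Representation with incomplete votes. *AAAI*, 2023.
- S. Hanneke, Q. Meng, S. Moran and A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.
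- S. Kakade, S. Shalev-Shwartz and A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.
- H. P. Wynn. The sequential generation of $D$-optimum experimental designs. *Annals of Mathematical Statistics*, 41(5):1655–1664, 1970.
- R. Zhao and R. M. Freund. Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. arXiv:2010.08999, 2020.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** Let $\Phi(F)=\mathbb E_S[-\log W_{x,y}(F)]$. This is nonnegative, and it equals $\log K$ for the initial list.

Suppose the algorithm appends $h$ to a list $F$ of length $t$, producing $F'$. By (1),

$$
\frac{W_{x,y}(F')}{W_{x,y}(F)}=\frac{1+u_{x,y}}{1+1/t},
\qquad\text{where}\qquad
u_{x,y}=\frac{r_{x,y}(h)}{t\,W_{x,y}(F)}\in[0,1].
$$

Since $u/2\le\log(1+u)\le u$ on $[0,1]$ and $\widehat V_F(h)>4$,

$$
\Phi(F)-\Phi(F')\ \ge\ \frac{\mathbb E_S[u_{x,y}]}2-\frac1t\ =\ \frac{\widehat V_F(h)}{2t}-\frac1t\ >\ \frac1t .
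$$

If the length reached $K^2$, then $\Phi$ would have decreased by more than

$$
\sum_{t=K}^{K^2-1}\frac1t\ \ge\ \int_K^{K^2}\frac{ds}s\ =\ \log K,
$$

contradicting $\Phi\ge0$. ∎

**Proof of Lemma 2.** Let $m=\lceil T^2\lambda\rceil$, so that $m\ge4\lambda$. A uniform guess succeeds with probability $1/K$, independently of the pair $(x,y)$. Hence $|S|$ is binomial with mean $2m$, and Chernoff's bound gives $\Pr[|S|\le m]\le e^{-m/4}\le\delta/4$.

Condition on the set of successful rounds, and assume it has more than $m$ elements. By the same independence, the members of $S$ are i.i.d. draws from $\mathcal D$. Fix a list $F$ of length $t\le T$ and a hypothesis $h$ with $V_F(h)>8$. The sum

$$
Z=\sum_{(x,y)\in S}\frac{r_{x,y}(h)}{t\,W_{x,y}(F)}=\frac{|S|}t\,\widehat V_F(h)
$$

has independent terms in $[0,1]$, and its mean is $|S|V_F(h)/t\ge8m/T\ge8T\lambda$. If $\widehat V_F(h)\le4$, then $Z\le\mathbb EZ/2$. By Chernoff's bound, this has probability at most $e^{-T\lambda}=(\delta/(4N))^T$.

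A pair $(F,h)$ is specified by a nonempty sequence of at most $T-K+1\le T-1$ hypotheses. There are thus at most $\sum_{j=1}^{T-1}N^j\le N^T$ pairs, and the probability that any of them violates the implication is at most $(\delta/4)^T\le\delta/4$. Adding the probability that $|S|\le m$ gives $\delta/2$. ∎

## Appendix B: Proof of Proposition 1

Let $n_{x,y}(F)\ge1$ be the number of entries of $F$ that label $x$ by $y$, and define

$$
\Psi(F)=\mathbb E_S\Big[1+\frac12+\dots+\frac1{n_{x,y}(F)}\Big].
$$

For lists of length $3K$, we have $1\le\Psi(F)\le1+\log(3K)$.

Appending a hypothesis $h$ with $\widehat V_F(h)>4$ to such a list raises $\Psi$ by

$$
\mathbb E_S\left[\frac{r_{x,y}(h)}{n_{x,y}(F)+1}\right]\ge\mathbb E_S\left[\frac{r_{x,y}(h)}{2n_{x,y}(F)}\right]=\frac{\widehat V_F(h)}{6K}>\frac2{3K}.
$$

Deleting an entry $f$ from the enlarged list $F'$ lowers $\Psi$ by

$$
\mathbb E_S\left[\frac{r_{x,y}(f)}{n_{x,y}(F')}\right]=\frac{\widehat V_{F'}(f)}{3K+1}.
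$$

These nonnegative quantities sum to $1$ over all entries of $F'$. The procedure chooses the smallest among $2K+1$ of them, so the deletion costs less than $1/(2K)$.

Each exchange therefore raises $\Psi$ by more than $\frac2{3K}-\frac1{2K}=\frac1{6K}$, and at most $6K\log(3K)$ exchanges can occur. ∎
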